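# Virtual islands and quantized frequency ramps in lossless ac networks with power-limiting droop control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what a network of converters with power-limiting droop control does when it fails to synchronize. We consider the projected networked dynamics of Iraniparast and Groß with constant loads, and replace the dc power flow by the lossless ac power flow with fixed voltage magnitudes. First, we show that for every network, all gains, and every initial condition, the converters separate into connected *virtual islands* whose frequencies satisfy $\omega_i(t)=\rho t+O(\sqrt t)$. The rate $\rho$, which may be zero, is the power imbalance that the island cannot cover within its limits, divided by the sum of its inverse integral gains. It therefore belongs to a finite set that does not depend on line weights or droop gains. For generic loads, the remainder improves to $O(\log t)$, which is sharp, and frequency differences inside each island are bounded. Next, we prove a converse for generic loads and sufficiently strong lines: every partition allowed by the classification occurs on an open set of initial conditions and can be reached through a long but temporary line outage. Finally, we deduce that every solution of the undamped lossless swing equations separates into groups with explicit asymptotic accelerations.

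**Keywords.** Grid-forming control, power limiting, loss of synchronism, projected dynamical systems.

## I. Introduction

Grid-forming converters set the frequency of a power system, but the resources behind them can deliver only a limited range of power. Power-limiting droop control [3] therefore augments droop control with one proportional-integral (PI) controller per power limit. Iraniparast and Groß [1] modeled a network of such converters as a projected dynamical system. For the dc power flow with feasible loads and setpoints, they proved that all solutions converge to the optimizers of a constrained flow problem. They also showed that the synchronous frequency obeys a formula that does not involve the graph, and that upper and lower limits are never active together in steady state. A projection-free variant is semi-globally exponentially stable, again for the dc power flow [2].

In the dc model, a line transfers more power the further the angles at its ends drift apart. An ac line whose ends slip quickly transfers almost no power on average. A group of converters can thus be cut off while every breaker is closed. If the group cannot serve its load, its integrators wind up and drive its frequency away. Meanwhile, groups can break up, overtake one another, and merge. This raises the question studied here: *what replaces the synchronous frequency formula of [1] when synchronism is lost?*

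For ac networks with unconstrained droop control, local [4] and almost global [5] synchronization conditions are available. Frequencies in the first-order droop model are bounded from the outset. Mallada, Freeman, and Tang [6] give a global analysis of phase-locked loops with PI filters on arbitrary graphs. Their integrators have neither a constant bias nor a projection, and their system admits a proper Lyapunov function.

Ramping frequencies are known in special cases. The falling frequency of a fully overloaded microgrid is used in [3] to trigger load shedding, and loss of lock of a single phase-locked loop under a frequency ramp is classical [7]. For synchronous machines, the extended equal-area criterion postulates a separation into two groups [8], and coherent loss of synchronism has been analyzed for loop networks [9]. We are not aware of a result, for converters or for undamped machines, that determines the asymptotic rates of all solutions on an arbitrary graph.

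Our main contribution is such a result for lossless networks with constant loads and voltage magnitudes. It requires no small parameter, no feasibility condition, and no restriction on the initial state. We show that $\omega(t)/t$ always converges, that the limit belongs to an explicit finite list indexed by partitions of the graph, and we bound the remainder. For generic loads and sufficiently strong lines, every entry of the list occurs robustly. Even with a feasible total load, the number of coexisting regimes can equal the number of all partitions of the set of converters.

The proofs borrow three established ideas: fluid limits from queueing theory [10], monotonicity formulas that force rescaled limits to be homogeneous [11], and the use of a Lyapunov function with few critical values to control perturbed trajectories [12]. We prove the versions that we need.

The remainder of the paper is structured as follows. Sec. II presents the model and the main results, which are proved in Sec. III. Sec. IV draws consequences for power systems, Sec. V works out two examples, and Sec. VI concludes.

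### Notation

We write $[x]_+=\max\{x,0\}$. For $x\in\mathbb R^n$ and $C\subseteq\{1,\dots,n\}$, we let $x(C)=\sum_{i\in C}x_i$, and $\mathbb 1_C$ is the indicator vector of $C$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_G^2=x^{\mathsf T}Gx$ for a positive semidefinite matrix $G$. The projection onto a closed convex set $S$ is $\Pi_S$, and $\mathcal T_xS$ is its tangent cone at $x$. Coordinates of $\mathbb R^{2n}$ are indexed by $a\in\{\ell,u\}\times\{1,\dots,n\}$, with unit vectors $\mathbf e_a$. Vector inequalities hold entrywise, and differential relations hold almost everywhere.

## II. Network model and control

### A. Network and model

Let $\mathcal G$ be a simple connected graph with nodes $\mathcal N=\{1,\dots,n\}$, lines $\mathcal E$, and weights $w_e>0$. Let $B_e$ be the column of an oriented incidence matrix that belongs to line $e$, and let $\eta_e=B_e^{\mathsf T}\theta$ be the angle difference across it. For constant loads $P_L\in\mathbb R^n$, the converter powers are

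$$P=P_L+F(\theta),\qquad F(\theta)=\sum_{e\in\mathcal E}B_ew_e\sin\eta_e. \tag{1}$$

Here $F=\nabla U$ with $U(\theta)=\sum_e w_e(1-\cos\eta_e)$. The model in [1] uses $\eta_e$ in place of $\sin\eta_e$.

### B. Networked dynamics

Converter $i$ has a setpoint $P_i^\star$, limits $P_{\ell,i}<P_{u,i}$, and positive droop, proportional, and integral gains $m_i$, $k_{P,i}$, and $k_i$. Its dynamics are those of [1]:

$$\begin{aligned}
\dot\theta_i&=v_i-\sqrt{k_i}\,(\lambda_{u,i}-\lambda_{\ell,i}),\\
v_i&=m_i(P_i^\star-P_i)-k_{P,i}[P_i-P_{u,i}]_++k_{P,i}[P_{\ell,i}-P_i]_+,\\
\dot\lambda_{\ell,i}&=\Pi_{\mathcal T_{\lambda_{\ell,i}}\mathbb R_{\ge0}}\big(\sqrt{k_i}\,(P_{\ell,i}-P_i)\big),\\
\dot\lambda_{u,i}&=\Pi_{\mathcal T_{\lambda_{u,i}}\mathbb R_{\ge0}}\big(\sqrt{k_i}\,(P_i-P_{u,i})\big).
\end{aligned}\tag{2}$$

The frequency deviation is $\omega=\dot\theta$. We refer to $n$, the gains, setpoints, limits, and loads as the *nodal data*.

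A globally Lipschitz vector field projected onto a convex polyhedron has a unique Carathéodory solution on $[0,\infty)$ for each initial condition [13]. This applies to (1)–(2) on $\mathbb R^n\times\mathbb R^{2n}_{\ge0}$.

### C. Ramp rates and virtual islands

**Definition 1 (Ramp rate).** The ramp rate of a nonempty set $C\subseteq\mathcal N$ is

$$\rho(C)=\frac{[P_\ell(C)-P_L(C)]_+-[P_L(C)-P_u(C)]_+}{\sum_{i\in C}k_i^{-1}}. \tag{3}$$

Thus $\rho(C)=0$ exactly when the converters in $C$ can jointly serve their own load.

**Definition 2 (Admissible partition).** A partition $\mathcal P$ of $\mathcal N$ is admissible if each block induces a connected subgraph and any two blocks joined by a line have different ramp rates. Its blocks are called *islands*. Lines inside an island are *internal*, and the others are *tie-lines*.

Some statements use the following assumption. It holds for all $P_L$ outside a finite union of hyperplanes.

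**Assumption 1 (Nonresonant loads).** For every nonempty $C\subseteq\mathcal N$,

(i) $P_L(C)\notin\{P_\ell(C),P_u(C)\}$, and

(ii) if $\rho(C)\ne0$, then $\rho(C')\neq\rho(C)$ for every nonempty $C'\subsetneq C$.

### D. Main results

**Theorem 1 (Quantized frequency ramps).** For every solution of (1)–(2) there is a unique admissible partition $\mathcal P$ such that, as $t\to\infty$,

$$\omega_i(t)=\rho(C)\,t+O(\sqrt t)\qquad\text{for all } i\in C\in\mathcal P. \tag{4}$$

If Assumption 1 holds, then for all $i,j\in C\in\mathcal P$,

$$\omega_i(t)=\rho(C)\,t+O(\log t),\qquad \omega_i(t)-\omega_j(t)=O(1), \tag{5}$$

and $\omega_i(t)=O(1)$ whenever $\rho(C)=0$.

We call $\mathcal P$ the *limit partition* of the solution. The implied constants may depend on the solution. Sec. V-B shows that the logarithm cannot be removed.

To state the converse, let

$$\mathcal D_R=\{(\theta,\lambda)\in\mathbb R^n\times\mathbb R^{2n}_{\ge0}:\ |\eta_e|<\pi/2\ \ \forall e\in\mathcal E,\ \ U(\theta)+\|\lambda\|\le R\}.$$

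**Theorem 2 (Realization of admissible partitions).** Let Assumption 1(i) hold and let $R>0$. There is a threshold $w^\star$, depending only on $R$ and the nodal data, with the following property. Consider any connected graph and any admissible partition $\mathcal P$ whose internal lines have weights at least $w^\star$.

(i) The initial conditions with limit partition $\mathcal P$ contain a nonempty open set.

(ii) There is $T>0$ such that, if the system starts in $\mathcal D_R$, the tie-lines are open during $[0,t_0)$ with $t_0\ge T$, and all lines are closed afterwards, then the limit partition is $\mathcal P$.

The tie-lines may be arbitrarily strong. Their weights affect $T$ but not $w^\star$. In particular, if Assumption 1(i) holds and all weights are at least $w^\star$, then the limit partitions are exactly the admissible partitions.

## III. Asymptotic analysis

### A. Overview and proof strategy

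We first show that, on long time scales, the velocity of $\lambda$ is the projection of one fixed vector onto a state-dependent subspace. This limiting equation need not have unique solutions, because groups can split at any time. Nevertheless, all its solutions obey a monotonicity formula, which forces $\lambda(t)/t$ to converge. Applying the same limiting equation on shorter scales controls the remainder. Theorem 2 then follows from a trapping argument.

Let $K_I=\operatorname{diag}\{\sqrt{k_i}\}$, $\lambda=(\lambda_\ell,\lambda_u)$, and

$$A=\begin{bmatrix}-K_I\\K_I\end{bmatrix},\qquad b=\begin{bmatrix}K_I(P_\ell-P_L)\\K_I(P_L-P_u)\end{bmatrix}.$$

Then (2) reads

$$\dot\theta=v-A^{\mathsf T}\lambda,\qquad \dot\lambda=b+AF(\theta)+\xi=b+\sum_{g\in\mathcal L}u_g(t)\,g. \tag{6}$$

The term $\xi$ implements the projection: $\xi_a=[-(b+AF)_a]_+$ if $\lambda_a=0$, and $\xi_a=0$ otherwise. The finite family $\mathcal L$ consists of

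- the vectors $\mathbf e_a$, with coefficients $u_g=\xi_a$, and
- the vectors $g_e=AB_e$, with coefficients $u_g=w_e\sin\eta_e$.

Since $F$ is bounded, $v$, $u_g$, and $\dot\lambda$ are bounded uniformly over all solutions. For $x\in\mathbb R^{2n}$, define the subspace

$$S_x=\{g\in\mathcal L: g^{\mathsf T}x=0\}^\perp .$$

It contains $x$, and only finitely many such subspaces exist.

### B. Rescaled dynamics

The first lemma is a standard averaging estimate.

**Lemma 1 (Fast slip).** There is a constant $c_w$ such that, if $g\in\mathcal L$ and $|g^{\mathsf T}\lambda|\ge\Omega\ge1$ on $[t_1,t_2]$, then

$$\Big|\int_{t_1}^{t_2}u_g\,dt\Big|\le \frac{c_w(1+t_2-t_1)}{\Omega}.$$

*Proof.* For $g=\mathbf e_a$ the integrand vanishes. For $g=g_e$, let $\sigma_e=g_e^{\mathsf T}\lambda$. From $\dot\eta_e=B_e^{\mathsf T}v-\sigma_e$ we obtain

$$\sin\eta_e=\frac{d}{dt}\frac{\cos\eta_e}{\sigma_e}+\frac{B_e^{\mathsf T}v\,\sin\eta_e}{\sigma_e}+\frac{\dot\sigma_e\cos\eta_e}{\sigma_e^2}. \tag{7}$$

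Integrate and use the boundedness of $v$ and $\dot\sigma_e$. ∎

**Lemma 2 (Rescaled limits).** Fix a solution and a compact interval $J\ni0$. Let $R_j\to\infty$ and $t_j+R_jJ\subset[0,\infty)$. Along a subsequence, the limits

$$\zeta(s)=\lim_j\frac{\lambda(t_j+R_js)-\lambda(t_j)}{R_j},\qquad \gamma_g(s)=\lim_j\frac{g^{\mathsf T}\lambda(t_j+R_js)}{R_j}\in[-\infty,\infty]$$

exist for all $s\in J$ and $g\in\mathcal L$. The first limit is uniform, $\zeta$ is Lipschitz, and

$$\dot\zeta(s)=\Pi_{S(s)}b,\qquad S(s)=\{g\in\mathcal L:\gamma_g(s)=0\}^\perp. \tag{8}$$

*Proof.* The functions defining $\zeta$ are uniformly Lipschitz and vanish at zero. Pass to a subsequence along which they converge uniformly, each $\gamma_g(0)$ exists, and each $u_g(t_j+R_j\,\cdot)$ has a weak-$*$ limit $\bar u_g\in L^\infty(J)$. Then $\gamma_g=\gamma_g(0)+g^{\mathsf T}\zeta$ and $\dot\zeta=b+\sum_g\bar u_gg$.

Consider a compact subinterval on which $\gamma_g\ne0$. On the corresponding time interval, $|g^{\mathsf T}\lambda|\ge\epsilon R_j$ for some $\epsilon>0$ and all large $j$. By Lemma 1, the integral of $u_g(t_j+R_j\,\cdot)$ over the subinterval is $O(1/R_j)$. Hence $\bar u_g=0$ almost everywhere on $\{\gamma_g\neq0\}$, and so $\dot\zeta-b\in S(s)^\perp$.

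The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $g^{\mathsf T}\dot\zeta=0$ almost everywhere on $\{\gamma_g=0\}$, and so $\dot\zeta\in S(s)$. The two inclusions give (8). ∎

**Proposition 1 (Existence of the limit).** For every solution, $\lambda(t)/t$ converges to a point $x^\star$ of the finite set $X=\{x\ge0: x=\Pi_{S_x}b\}$.

*Proof.* For $t\ge1$, let $x(t)=\lambda(t)/t$ and $E(t)=\frac12\|x(t)-b\|^2$. Then $x$ is bounded and $\dot E=O(1/t)$.

Given $t_j\to\infty$, apply Lemma 2 with $R_j=t_j$ and $J=[0,1]$. Along a subsequence, $x(st_j)$ converges uniformly on $[1,2]$ to a Lipschitz curve $\bar x(s)$ with $\frac{d}{ds}(s\bar x)=\Pi_{S_{\bar x}}b$. Since $\bar x\in S_{\bar x}$, this means $s\dot{\bar x}=\Pi_{S_{\bar x}}(b-\bar x)$. We obtain the monotonicity formula

$$\frac{d}{ds}\,\tfrac12\|\bar x-b\|^2=-s\|\dot{\bar x}\|^2. \tag{9}$$

Consequently, if $\|\bar x(s_0)-b\|\ge\|\bar x(1)-b\|$ for some $s_0\in(1,2]$, then $\bar x$ is constant on $[1,s_0]$ and $\bar x(1)\in X$.

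Suppose that $E$ does not converge. Choose $\liminf E<h<h'<\limsup E$ such that $h\ne\frac12\|x-b\|^2$ for all $x\in X$. There are times $t_j<t_j'$ with $t_j\to\infty$, $E(t_j)=h$, $E(t_j')=h'$, and $E\ge h$ on $[t_j,t_j']$. Because $\dot E=O(1/t)$, we have $t_j'/t_j\ge s_0$ for a fixed $s_0\in(1,2]$. The previous paragraph yields $\bar x(1)\in X$ with $\frac12\|\bar x(1)-b\|^2=h$, a contradiction.

Thus $E$ converges. By (9), every accumulation point of $x(t)$ then lies in $X$. The accumulation points of a bounded continuous curve form a connected set, so there is only one. ∎

### C. Identification of the islands

For a nonempty $C\subseteq\mathcal N$, let

$$q_C^\ell=\sum_{i\in C}k_i^{-1/2}\mathbf e_{\ell,i},\qquad q_C^u=\sum_{i\in C}k_i^{-1/2}\mathbf e_{u,i}.$$

Both vectors have squared norm $\sum_{i\in C}k_i^{-1}$, and

$$A^{\mathsf T}q_C^u=-A^{\mathsf T}q_C^\ell=\mathbb 1_C,\qquad b^{\mathsf T}q^u_C=P_L(C)-P_u(C),\qquad b^{\mathsf T}q_C^\ell=P_\ell(C)-P_L(C). \tag{10}$$

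Let $\mathcal P_x$ be the partition into connected components obtained by keeping only the lines with $g_e^{\mathsf T}x=0$. Then $A^{\mathsf T}x$ is constant on each block and differs between adjacent blocks.

**Lemma 3 (Structure of the subspaces).** Let $x\ge0$.

(i) If $\Pi_{S_x}b\ge0$, then $x_{\ell,i}x_{u,i}=0$ for all $i$.

(ii) If $x_{\ell,i}x_{u,i}=0$ for all $i$, then $S_x$ has an orthogonal basis consisting of $q_C^u$ for the blocks $C\in\mathcal P_x$ on which $A^{\mathsf T}x>0$, and $q_C^\ell$ for those on which $A^{\mathsf T}x<0$.

*Proof.* Suppose that both entries at node $i$ are positive. The vector $y=\mathbf e_{\ell,i}+\mathbf e_{u,i}$ satisfies $A^{\mathsf T}y=0$ and therefore lies in $S_x$. This gives the contradiction

$$0\le y^{\mathsf T}\Pi_{S_x}b=y^{\mathsf T}b=\sqrt{k_i}\,(P_{\ell,i}-P_{u,i})<0.$$

In (ii), the signs of $A^{\mathsf T}x$ determine the support of $x$. The claim follows because $y\in S_x$ exactly when $y$ vanishes outside this support and $A^{\mathsf T}y$ is constant on each block. ∎

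For a partition $\mathcal P$, define

$$x_{\mathcal P}=\sum_{C\in\mathcal P:\,\rho(C)<0}|\rho(C)|\,q_C^u+\sum_{C\in\mathcal P:\,\rho(C)>0}\rho(C)\,q_C^\ell .$$

Then $-A^{\mathsf T}x_{\mathcal P}$ equals $\rho(C)$ on each block $C$. Given $x^\star$, we use the abbreviations

$$\mathcal L_0=\{g\in\mathcal L:g^{\mathsf T}x^\star=0\},\quad S^\star=S_{x^\star},\quad \Pi=\Pi_{S^\star},\quad d=b-x^\star,\quad z=\lambda-\Pi\lambda. \tag{11}$$

For $x^\star\in X$ we have $d\perp S^\star$. Moreover, $g^{\mathsf T}z=g^{\mathsf T}\lambda$ for $g\in\mathcal L_0$. We write $U_0$ and $F_0=\nabla U_0$ for the contributions of the internal lines of $\mathcal P_{x^\star}$ to $U$ and $F$.

**Proposition 2 (Limit partition).** Let $x^\star$ be the limit in Proposition 1. Then $\mathcal P=\mathcal P_{x^\star}$ is admissible, $x^\star=x_{\mathcal P}$, and

$$\Pi\lambda(t)=tx^\star+O(\log t). \tag{12}$$

*Proof.* For $g\notin\mathcal L_0$, the quantity $|g^{\mathsf T}\lambda(t)|$ grows linearly. Summing Lemma 1 over dyadic intervals gives $\int_0^tu_g=O(\log t)$. Since $\Pi g=0$ for $g\in\mathcal L_0$ and $\Pi b=x^\star$, (12) follows from (6).

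Consider a block $C$ on which $A^{\mathsf T}x^\star\ne0$. Expanding $x^\star=\Pi b$ in the basis of Lemma 3 and using (10) shows that $-A^{\mathsf T}x^\star=\rho(C)$ on $C$.

Now consider a block $C$ on which $A^{\mathsf T}x^\star=0$. By Lemma 3(i), both multipliers of each of its nodes are $o(t)$. Furthermore,

$$(q_C^u)^{\mathsf T}\dot\lambda\ge P_L(C)-P_u(C)+\mathbb 1_C^{\mathsf T}F.$$

The last term involves only tie-lines, so its integral is $O(\log t)$. Hence $P_L(C)\le P_u(C)$. Using $q_C^\ell$ gives $P_L(C)\ge P_\ell(C)$, and so $\rho(C)=0$.

Thus $x^\star=x_{\mathcal P}$, and adjacent blocks have different ramp rates. ∎

### D. Bounds on the remainder

So far we only know that $z(t)=o(t)$.

**Proposition 3 (Growth of the remainder).** Every solution satisfies $z(t)=O(\sqrt t)$. Under Assumption 1, $z$ is bounded.

*Proof.* We use Lemma 2 on scales $R_j=o(t_j)$. On such scales $\gamma_g=\pm\infty$ for $g\notin\mathcal L_0$. Hence $S(s)\supseteq S^\star$ and

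$$\dot\zeta=x^\star+\Pi_{S(s)}d,\qquad \Pi_{S(s)}d\perp S^\star. \tag{13}$$

*Step 1: the function $\phi=d^{\mathsf T}\lambda=d^{\mathsf T}z$ is bounded above.* Note that $d\neq0$, since $b$ has a negative entry. Let $2\delta$ be the smallest positive value of $\|\Pi_Sd\|^2$ as $S$ ranges over the orthogonal complements of subfamilies of $\mathcal L$. We claim that, for some $R_0>0$,

$$\phi(t)\ge R_0\quad\Longrightarrow\quad \phi\big(t+\phi(t)\big)\ge(1+\delta)\phi(t). \tag{14}$$

Otherwise, the conclusion fails at times $t_j$ with $R_j=\phi(t_j)\to\infty$. Then $t_j\to\infty$ and $R_j=o(t_j)$. Apply Lemma 2 on $[0,1]$ and let

$$\alpha(s)=\lim_j\phi(t_j+R_js)/R_j=1+d^{\mathsf T}\zeta(s).$$

By (13), $\dot\alpha=\|\Pi_{S(s)}d\|^2$, so $\alpha\ge1$. If $\Pi_{S(s)}d=0$ for some $s$, then $d$ is a linear combination of vectors $g$ with $\gamma_g(s)=0$, which would give $\alpha(s)=0$. Therefore $\dot\alpha\ge2\delta$ and $\alpha(1)\ge1+2\delta$. This contradicts the choice of $t_j$ and proves (14).

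If $\phi(\tau_0)\ge R_0$ for some $\tau_0$, set $\tau_{m+1}=\tau_m+\phi(\tau_m)$. Then (14) gives $\tau_m\to\infty$ and $\phi(\tau_m)\ge\delta(\tau_m-\tau_0)$, contradicting $\phi=o(t)$. Hence $\phi<R_0$.

*Step 2: energy estimate.* For $\mathbf e_a\in\mathcal L_0$, we have $\xi_az_a=\xi_a\lambda_a=0$. For internal lines, $\dot\eta_e=B_e^{\mathsf T}v-g_e^{\mathsf T}z$. Therefore

$$\frac{d}{dt}\Big(U_0+\tfrac12\|z\|^2\Big)=\phi+F_0^{\mathsf T}v+\sum_{g\notin\mathcal L_0}u_g\,g^{\mathsf T}z .$$

The first two terms are bounded above. To integrate the sum over $[t,t+\tau]$ with $\tau\le1$, freeze $z$ at time $t$. This causes an error of $O(1)$, and by Lemma 1 the frozen integral is $O(\|z(t)\|/t)=O(1)$. Since $U_0$ is bounded, there is a constant $c$ such that, for all sufficiently large $t$ and all $t'\ge t$,

$$\|z(t')\|^2\le\|z(t)\|^2+c\,(1+t'-t). \tag{15}$$

This proves $z=O(\sqrt t)$.

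*Step 3: nonresonant loads.* Suppose that $z$ is unbounded. For large $j$, let $t_j$ be the first time at which $\|z\|$ reaches $R_j=j$. Then $R_j=o(t_j)$. By Lemma 2, along a subsequence the limit $\bar z(s)=\lim_j z(t_j+R_js)/R_j$ exists on $[-1,0]$. It satisfies $\gamma_g=g^{\mathsf T}\bar z$ for $g\in\mathcal L_0$, so $\bar z(s)\in S(s)$. By (13), $\dot{\bar z}=\Pi_{S(s)}d$.

The choice of $t_j$ gives $\|\bar z\|\le1$, and (15) gives $\|\bar z\|\ge1$. Differentiating $\|\bar z\|^2=1$ yields $d^{\mathsf T}\bar z=0$. Differentiating again yields $\Pi_{S(s)}d=0$ for almost every $s$.

Fix such an $s$ and set $x=x^\star+\epsilon\bar z(s)$ for a small $\epsilon>0$. Then $x\ge0$, because $z_a=\lambda_a\ge0$ whenever $x_a^\star=0$. Moreover, $S_x=S(s)$, the partition $\mathcal P_x$ refines $\mathcal P$, and $\Pi_{S_x}b=x^\star\ge0$. Thus Lemma 3 applies to $x$.

The unit vector $\bar z(s)$ lies in $S_x$ and is orthogonal to $S^\star$. Hence some basis vector $q\in\{q_{C'}^\ell,q_{C'}^u\}$ of $S_x$ does not belong to $S^\star$. It satisfies $q^{\mathsf T}b=q^{\mathsf T}x^\star$. Let $C\in\mathcal P$ contain $C'$.

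- If $\rho(C)=0$, then $q^{\mathsf T}b=0$. By (10), this contradicts Assumption 1(i).
- If $\rho(C)\ne0$, then $A^{\mathsf T}x$ and $A^{\mathsf T}x^\star$ have the same sign on $C$. Thus $q\notin S^\star$ forces $C'\ne C$, and $q^{\mathsf T}b=|\rho(C)|\|q\|^2$. This means $\rho(C')=\rho(C)$, which contradicts Assumption 1(ii). ∎

### E. Trapping estimates

We now fix an admissible partition $\mathcal P$, impose Assumption 1(i), and set $x^\star=x_{\mathcal P}$. Admissibility gives $\mathcal P_{x^\star}=\mathcal P$. Lemma 3(ii) and (10) give $x^\star\in X$. We retain the notation (11), and let $\mathcal Z=\{a:x_a^\star=0\}$ and $F_1=F-F_0$.

From here on, $c$ denotes constants that depend only on the nodal data, while $c_w$ may also depend on the weighted graph. Since there are finitely many partitions, $c$ can be chosen independently of $\mathcal P$.

Let $D=\operatorname{diag}\{m_i+k_{P,i}\}$. Then $v=\beta-DF$, where

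$$\beta_i=m_iP_i^\star+k_{P,i}\Pi_{[P_{\ell,i},P_{u,i}]}(P_i)-D_{ii}P_{L,i}.$$

In particular, $\|\beta\|\le c$ regardless of the weights. Define

$$G=D^{-1}-\sum_{C\in\mathcal P}\frac{D^{-1}\mathbb 1_C\mathbb 1_C^{\mathsf T}D^{-1}}{\mathbb 1_C^{\mathsf T}D^{-1}\mathbb 1_C}.$$

This matrix is positive semidefinite, and its kernel consists of the vectors that are constant on each island. Since $F_0$ sums to zero on each island, $GDF_0=F_0$ and $\Pi AF_0=0$. Multiplying the angle equation in (6) by $G$ gives

$$F_0=G(\beta-A^{\mathsf T}z-\dot\theta-DF_1). \tag{16}$$

**Lemma 4 (Coercivity).** There are $c,\kappa>0$, depending only on the nodal data, such that

$$d^{\mathsf T}z\le c\|A^{\mathsf T}z\|_G-2\kappa\|z\|$$

for all $z\perp S^\star$ whose entries in $\mathcal Z$ are nonnegative. This includes $z=\lambda-\Pi\lambda$ for every $\lambda\ge0$.

*Proof.* By homogeneity and compactness, it suffices to show $d^{\mathsf T}z<0$ for every such $z\ne0$ with $GA^{\mathsf T}z=0$.

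Choose $\bar P\in\mathbb R^n$ with $\bar P(C)=P_L(C)$ on every island, as follows.

- If $\rho(C)<0$, take $\bar P_i=P_{u,i}-\rho(C)/k_i$.
- If $\rho(C)>0$, take $\bar P_i=P_{\ell,i}-\rho(C)/k_i$.
- If $\rho(C)=0$, take $P_{\ell,i}<\bar P_i<P_{u,i}$, which is possible by Assumption 1(i).

The vector $d'=d+A(\bar P-P_L)$ is negative on $\mathcal Z$ and zero elsewhere. Since $A^{\mathsf T}z$ is constant on each island, $d^{\mathsf T}z=d'^{\mathsf T}z\le0$. Equality requires that $z$ vanish on $\mathcal Z$. In that case $z\in S^\star$, and so $z=0$. ∎

Call a solution *$\epsilon_0$-regular* on $J=[t_1,t_2]$ if, on $J$, all internal lines satisfy $|\eta_e|\le\pi/2$ and

$$F_1=\dot Q+\varepsilon,\qquad\|Q\|\le\epsilon_0,\quad\|\varepsilon\|\le\epsilon_0 \tag{17}$$

for some Lipschitz function $Q$. We also allow the tie-lines to be open, in which case $F_1=Q=\varepsilon=0$.

**Lemma 5 (A priori bounds).** There are $c$ and $\epsilon_0\in(0,1]$, of which only $\epsilon_0$ depends on the weighted graph, such that every $\epsilon_0$-regular solution satisfies the following on $J$.

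(i) $U_0(\theta(t))\le U_0(\theta(t_1))+c\,(1+\max_J\|z\|)$.

(ii) If $\lambda_a>0$ on $J$ for all $a\notin\mathcal Z$, then $\|z(t)\|\le\|z(t_1)\|+c$.

(iii) If $t_1=0$ and the tie-lines are open, then $\|\lambda(t)-tx^\star\|\le\|\lambda(0)\|+c\,(1+\sqrt t)$.

*Proof.* (i) Let $\psi=\theta+DQ$, so that $\dot\psi=\beta-DF_0(\theta)-D\varepsilon-A^{\mathsf T}\lambda$. Choose $\epsilon_0$ so small that $|B_e^{\mathsf T}\psi|\le2$ on internal lines, $|U_0(\psi)-U_0(\theta)|\le1$, and $\|F_0(\psi)-F_0(\theta)\|\le1$. Using $\Pi AF_0=0$, we get

$$\frac{d}{dt}U_0(\psi)\le-\|F_0(\psi)\|_D^2+c\,(1+\|z\|)\|F_0(\psi)\|.$$

Since the islands are connected, $\psi$ is within distance $2n^{3/2}$ of a vector that is constant on each island. Together with $1-\cos s\le s\sin s$ on $[-2,2]$, this gives

$$U_0(\psi)\le\psi^{\mathsf T}F_0(\psi)\le2n^{3/2}\|F_0(\psi)\|. \tag{18}$$

Thus $U_0(\psi)$ decreases whenever it exceeds $c(1+\|z\|)$ for a suitable $c$, which proves (i).

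(ii) Here $\xi$ is supported on $\mathcal Z$, so $\Pi\xi=0$ and $z^{\mathsf T}\xi=0$. By (6), (16), and (17),

$$\dot z=d+AG(\beta-A^{\mathsf T}z)+\xi+N\varepsilon+\dot p, \tag{19}$$

where $N=A-\Pi A-AGD$ and $p=NQ-AG\theta$. The angle bounds give $\|p\|\le c$. By adding a constant vector to $p$ and enlarging $c$, we may also assume $p\ge0$.

Then $y=z-p$ satisfies $y^{\mathsf T}\xi\le0$. Young's inequality and Lemma 4 give, for small $\epsilon_0$,

$$\frac{d}{dt}\tfrac12\|y\|^2\le d^{\mathsf T}z-\tfrac12\|A^{\mathsf T}z\|_G^2+c+c\epsilon_0\|y\|\le c'-\kappa\|y\|, \tag{20}$$

where $c'$ depends only on the nodal data. Hence $\|y(t)\|\le\max\{\|y(t_1)\|,c'/\kappa\}$, which proves (ii).

(iii) The vector $\tilde z=\lambda-tx^\star$ satisfies (19) with $Q=\varepsilon=0$, and $\tilde z^{\mathsf T}\xi=-t\,x^{\star\mathsf T}\xi\le0$. Since $\tilde z-z\in S^\star$, we have $d^{\mathsf T}\tilde z=d^{\mathsf T}z$ and $GA^{\mathsf T}\tilde z=GA^{\mathsf T}z$. The computation in (20), without the $\epsilon_0$ term, gives $\frac{d}{dt}\|\tilde z-p\|^2\le c$. Integration proves (iii). ∎

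### F. Proof of the main results

*Proof of Theorem 1.* By (6),

$$\omega=v-A^{\mathsf T}\Pi\lambda-A^{\mathsf T}z,$$

and $v$ is bounded. By Lemma 3, $-A^{\mathsf T}\Pi\lambda$ is constant on each island and vanishes on islands with $\rho(C)=0$. By Proposition 2, its value on $C$ is $\rho(C)t+O(\log t)$. Proposition 3 now gives all the stated estimates.

For uniqueness, note that (4) and admissibility identify the islands. They are the components obtained by keeping the lines whose end nodes have the same limit of $\omega_i(t)/t$. ∎

*Proof of Theorem 2.* We treat the outage and the time after reclosing in turn.

*During the outage.* Start in $\mathcal D_R$ with open tie-lines, and follow the solution as long as $|\eta_e|\le\pi/2$ on internal lines. Lemma 5(iii) provides a time $t_1$, depending only on $R$ and the nodal data, from which on $\lambda_a>0$ for all $a\notin\mathcal Z$. It also bounds $\lambda-tx^\star$ up to time $t_1$. From $t_1$ on, $\Pi\lambda-tx^\star$ is constant and Lemma 5(ii) bounds $z$. With Lemma 5(i), we obtain

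$$U_0(\theta(t))+\|\lambda(t)-tx^\star\|<R_1,$$

where $R_1$ depends only on $R$ and the nodal data.

If $w^\star\ge2R_1$, this forces $|\eta_e|<\pi/3$ on internal lines, so the angle bound never fails. At the reclosing time $t_0$, the state therefore lies in

$$\mathcal O(t_0)=\{(\theta,\lambda):\lambda\ge0,\ |\eta_e|<\pi/2\text{ on internal lines},\ U_0(\theta)+\|\lambda-t_0x^\star\|<R_1\}.$$

This set has nonempty interior. Both claims follow once we show that, for large $t_0$, every solution of the full network that lies in $\mathcal O(t_0)$ at time $t_0$ has limit partition $\mathcal P$.

*After reclosing.* Choose $\epsilon>0$ such that $\|\lambda-tx^\star\|\le\epsilon t$ implies $|g^{\mathsf T}\lambda|\ge\epsilon t$ for all $g\notin\mathcal L_0$. For large $t_0$, consider the maximal interval starting at $t_0$ on which

$$|\eta_e|<\pi/2\text{ on internal lines},\qquad\|\lambda-tx^\star\|<\epsilon t. \tag{21}$$

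On this interval, $\lambda_a>0$ for $a\notin\mathcal Z$. Applying (7) to the tie-lines gives $F_1=\dot Q+\varepsilon$ with $\|Q\|,\|\varepsilon\|\le c_w/t$. For large $t_0$, the solution is therefore $\epsilon_0$-regular. Lemma 5 gives $\|z\|\le R_1+c$ and $U_0\le R_2$, where $R_2\ge R_1$ depends only on $R$ and the nodal data.

Set $w^\star=2R_2$. Then $|\eta_e|\le\pi/3$ on internal lines. Moreover, integrating $\frac{d}{dt}\Pi\lambda=x^\star+\Pi AF_1$ yields

$$\|\lambda(t)-tx^\star\|\le2R_1+c+c_w(1+\log t).$$

For sufficiently large $T$, the right-hand side is below $\epsilon t/2$ for all $t\ge T$. Hence, for $t_0\ge T$, neither inequality in (21) can fail. It follows that $\lambda(t)/t\to x_{\mathcal P}$. ∎

## IV. Application to frequency dynamics of power systems

### A. Power sharing in a virtual island

In synchronous operation, additional load is shared according to the droop gains [1]. In a ramping island, the integral gains take over this role.

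**Corollary 1 (Sharing of limit violations).** Let $C$ be an island of the limit partition with $\rho(C)\ne0$, and let $i\in C$. Then

$$\lim_{t\to\infty}\frac1t\int_0^tP_i\,d\tau=\begin{cases}P_{u,i}+|\rho(C)|/k_i,&\rho(C)<0,\\ P_{\ell,i}-\rho(C)/k_i,&\rho(C)>0.\end{cases}$$

*Proof.* By Proposition 2, the corresponding multiplier equals $|\rho(C)|t/\sqrt{k_i}+o(t)$. It is eventually positive, so its projection in (2) is inactive. Integrate its equation. ∎

### B. Number of coexisting regimes

**Corollary 2 (Coexistence under a feasible total load).** Consider loads with $P_{L,1}>P_{\ell,1}$, $P_{L,i}>P_{u,i}$ for $i\ge2$, and $P_L(\mathcal N)<P_u(\mathcal N)$. For almost all such loads and all sufficiently large weights, every partition of $\mathcal G$ into connected sets is the limit partition on a nonempty open set of initial conditions. Their number is $2^{n-1}$ for a tree and the $n$-th Bell number for a complete graph.

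*Proof.* Every set containing node 1 satisfies $P_\ell(C)<P_L(C)<P_u(C)$. Every other nonempty set has a negative ramp rate. Thus Assumption 1(i) holds. Outside finitely many hyperplanes of loads, disjoint sets of the second kind have distinct rates. Every partition into connected sets is then admissible, and Theorem 2 applies. ∎

For the same loads and setpoints strictly within the limits, all solutions of the dc model synchronize [1, Th. 1].

**Remark 1 (Outages from normal operation).** Suppose that $P_\ell(\mathcal N)<P_L(\mathcal N)<P_u(\mathcal N)$. Consider a synchronous operating point, meaning $\dot\lambda=0$ and $\omega=\omega_s\mathbb 1_{\mathcal N}$, with $|\eta_e|<\pi/2$ on all lines. It lies in $\mathcal D_R$ for an $R$ that depends only on the nodal data, so Theorem 2(ii) covers outages that start there.

Indeed, $P_\ell\le P\le P_u$ bounds $F$ and $v$, and the argument for (18) bounds $U$. Some node is below its upper limit, which gives $\lambda_{u,i}=0$ and $\omega_s\ge v_i$. Likewise, $\omega_s\le v_j$ for some $j$. Finally, $A^{\mathsf T}\lambda=v-\omega$ and $\lambda_{\ell,i}\lambda_{u,i}=0$ bound $\lambda$.

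### C. Undamped swing equations

The proof of Theorem 1 uses no property of $v$ other than measurability and boundedness. It therefore also covers the classical machine model.

**Corollary 3 (Separation into groups).** Let $H_i>0$ and $P_m\in\mathbb R^n$. For every solution of $H_i\ddot\theta_i=P_{m,i}-F_i(\theta)$, there is a partition of $\mathcal G$ into connected sets such that, on each block $C$,

$$\dot\theta_i(t)=\frac{P_m(C)}{H(C)}\,t+O(\sqrt t),\qquad i\in C.$$

*Proof.* Set $k_i=1/H_i$, $P_L=0$, $P_{u,i}=P_{m,i}-\alpha H_i$, and $P_{\ell,i}=P_{u,i}-1$. Choose $\alpha$ so large that $F_i(\theta)>P_{u,i}$ for all $\theta$ and $i$. Define $\lambda_\ell=0$ and

$$\sqrt{k_i}\,\lambda_{u,i}(t)=\dot\theta_i(0)-\dot\theta_i(t)+\alpha t.$$

This expression starts at zero and has derivative $k_i(F_i-P_{u,i})>0$. Hence the angles $\theta_i-\alpha t^2/2$ and the multipliers $\lambda$ solve (6) with the constant vector $v=\dot\theta(0)$. Since $\rho(C)=P_m(C)/H(C)-\alpha$, the claim follows from (4). ∎

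### D. Discussion

Formula (3) is the counterpart of the synchronous frequency formula in [1, Th. 3]. The graph restricts which islands can form, and the weights and droop gains influence which partition is selected. Once an island is given, its rate depends only on its loads, limits, and integral gains. The quantity $1/k_i$ acts as an inertia.

These statements concern the model (1)–(2), whose integrators have no upper clamp. In a physical system, protection would end a frequency ramp. Theorem 2(ii) shows that the limiter alone need not end it, even after the network has been restored. The result concerns large excursions and does not call into question the dc model near an operating point.

Theorem 1 also does not assert phase locking inside an island. For nonresonant loads, it asserts bounded frequency differences there.

## V. Analytical case study

### A. Three converters

As in [1, Table I], take three converters with limits of 20 MW and 110 MW and a common integral gain $k$. We connect them in a triangle and choose $P_L=(140,10,100)$ MW. The total load is feasible and Assumption 1 holds. Four partitions are admissible.

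| Partition | $\lim_{t\to\infty}\omega(t)/(kt)$ in MW |
|---|---|
| $\{1,2,3\}$ | $(0,0,0)$ |
| $\{1\},\{2,3\}$ | $(-30,0,0)$ |
| $\{1,3\},\{2\}$ | $(-10,10,-10)$ |
| $\{1\},\{2\},\{3\}$ | $(-30,10,0)$ |

The partition $\{1,2\},\{3\}$ is not admissible because both rates are zero. By Theorem 1, no other limit is possible for any line weights. By Theorem 2, all four occur for sufficiently strong lines.

In the third regime, Corollary 1 gives the mean powers $(120,10,120)$ MW. Converter 3 remains overloaded on average although it could serve its own load. Moreover, upper and lower limiters stay engaged simultaneously, which [1, Prop. 2] excludes for steady states.

### B. Sharpness of the logarithmic remainder

Consider two converters joined by a line of weight $w$, with a strictly feasible total load. Suppose that

$$\Delta=P_{L,1}-P_{u,1}>w,\qquad P_{\ell,2}+w<P_{L,2}<P_{u,2}-w.$$

Then Assumption 1 holds. Starting from $\lambda(0)=0$, only $\mu=\sqrt{k_1}\lambda_{u,1}$ becomes nonzero. With $\eta=\theta_1-\theta_2$, $\bar m=m_1+k_{P,1}+m_2$, and a constant $\nu$, the dynamics are

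$$\dot\eta=\nu-\bar mw\sin\eta-\mu,\qquad\dot\mu=k_1(\Delta+w\sin\eta).$$

Since $\mu\ge k_1(\Delta-w)t$, Proposition 2 gives $\mu=k_1\Delta t+O(\log t)$. Identity (7) becomes

$$\sin\eta=\frac{d}{dt}\frac{\cos\eta}{\mu}+\frac{\nu\sin\eta}{\mu}+\frac{\bar mw\cos2\eta}{2\mu}-\frac{\bar mw}{2\mu}+O(t^{-2}).$$

The second and third terms have bounded integrals over $[1,t]$. To see this, multiply them by $1=-\dot\eta/\mu+O(1/t)$ and integrate by parts. Since $\int_1^t\mu^{-1}d\tau=(k_1\Delta)^{-1}\log t+O(1)$, we obtain

$$\omega_1(t)=-k_1\Delta\,t+\frac{\bar m w^2}{2\Delta}\log t+O(1).$$

Thus the order of the remainder in (5) is attained.

## VI. Conclusions and outlook

We determined the asymptotic frequency ramps of all solutions of power-limiting droop control on lossless ac networks with constant loads and voltage magnitudes. Each solution selects a partition into connected islands, and each island ramps at the rate (3). For nonresonant loads, every frequency is either bounded or ramps linearly up to a logarithmic remainder. If the lines are also sufficiently strong, every admissible partition occurs robustly.

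Several questions remain open. We do not know whether the $O(\sqrt t)$ bound is attained for resonant loads. Our proofs do not give usable numerical values for $w^\star$ or $T$. Finally, with line losses, the imbalance of an island depends on its internal flows, so formula (3) would have to change.
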